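\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Communicating Lists: One Construction for Achievability and Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the list communication problem of Ko\c{c}ak and Erkip, a transmitter
holds $K$ out of $M$ messages, and a receiver must name $L$ messages that
include at least $T$ of them. We give a short, self-contained proof of
their sufficient and necessary conditions for vanishing average error
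probability. Both conditions come from one fact: a code for any choice of
$(M,K,L,T)$ can be converted into a code for any other choice, and the
error probability increases by at most the ratio of the two success
probabilities of blind guessing. The proof applies to every channel, uses
only the operational definition of capacity, and gives a necessary
condition with the same threshold as the sufficient one.
\end{abstract}

\section{Introduction}

A classical channel code carries one message, and its decoder makes one
guess. List decoding allows $L$ guesses. Ko\c{c}ak and Erkip \cite{KE}
placed a list at the transmitter as well: it holds $K$ out of $M$ messages,
and at least $T$ of these must appear among the guesses. Their main
results, Theorems 1 and 2 of \cite{KE}, are a sufficient condition and a
necessary condition for doing this reliably over a channel of capacity $C$.

The two conditions have separate proofs in \cite{KE}. Sufficiency combines
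a random covering with a channel code. Necessity builds a packing of
$K$-sets from the Gilbert bound, permutes it at random, extracts a list
decoding code, and invokes the converse theorem for list decoding. One can
also regard the problem as lossy joint source-channel coding and use Fano's
inequality or the converses of Kostina and Verd\'u \cite{KV}. These give
bounds in terms of information measures, and a coding theorem is then
needed to pass to $C$. Moreover, for general channels the normalized mutual
information can exceed $C$ \cite{VH}. Somekh-Baruch \cite{SB} treats the
case $K=T=1$ for such channels by the information spectrum method.

In this work, one construction proves both conditions. Let $p$ be the
probability that a blind guess succeeds. We show that a code for a problem
with guessing probability $p$ yields a code for a problem with guessing
probability $p'$, with additional error at most $p/p'$. Classical coding of
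$N$ messages is itself a list problem, with guessing probability $1/N$.
Converting \emph{from} it gives sufficiency, and converting \emph{to} it
gives necessity. The analysis needs a union bound and the mean of a
geometric random variable. It uses no packing, information measure, coding
theorem or earlier converse.

The ingredients have clear precedents. Agarwal, Sahai and Mitter \cite{ASM}
prove a converse by running a random channel code through a given lossy
system. They also note that one rate-distortion problem can be reduced to
another in two steps, by way of bits. The closest work is that of Agarwal
and Mitter \cite{AM}, who obtain operational source-channel separation for
a source uniform on a type class by pairing a covering argument with a
packing argument. The threshold found below is an instance of that
separation principle. Encoding by the first acceptable entry of a random
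table is standard in lossy coding; see \cite{KV}. A random table of
\emph{pairs}, searched by both terminals, appears in Li and Anantharam
\cite[Theorem 4]{LA}, and our construction is an elementary version of
theirs with a given code in place of the channel. Our contribution is to
state it as a conversion between any two list problems, so that one error
calculation serves both directions.

Section~\ref{sec:main} contains the whole proof of the main results.
Section~\ref{sec:rate} and the Appendix, on which that proof does not
depend, recover the two corollaries of \cite{KE} under the growth
assumption made there.

\subsection{Notation}
\begin{itemize}
\item We write $[M]=\{1,\ldots,M\}$. A $k$-set is a set with $k$ elements,
and $\binom{[M]}{k}$ is the family of $k$-sets in $[M]$.
\item Logarithms are natural, and limits are taken as $n\to\infty$.
\end{itemize}

\section{Problem Definition}

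A channel is any sequence of transition probabilities
$\mathcal{W}(y^n|x^n)$ from $\mathcal{X}^n$ to $\mathcal{Y}^n$. The integer
parameters $M,K,L,T$ may depend on $n$ in any way. Throughout, $K,L\le M$
and $1\le T\le\min\{K,L\}$; for larger $T$ every code always fails.

\begin{definition}
An $(M,K,L,T,n)$ \emph{list encoding/decoding (LED) code} is a pair of maps
\[
f:\tbinom{[M]}{K}\to\mathcal{X}^n,\qquad
g:\mathcal{Y}^n\to\tbinom{[M]}{L}.
\]
A $K$-set and an $L$-set \emph{match} if they share at least $T$ elements.
The \emph{average error probability} of the code is the probability that
$g(Y^n)$ does not match $\Lambda$, where $\Lambda$ is a uniform $K$-set and
$Y^n$ is the channel output for the input $f(\Lambda)$.
\end{definition}

\begin{definition}
A family of codes, one for each $n$, is \emph{feasible} if its average
error probability tends to zero. A \emph{classical code} with $N$ messages
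is an $(N,1,1,1,n)$ code. A number $R\ge0$ is \emph{achievable} if there is
a feasible family of classical codes with $N=\lceil e^{nR}\rceil$. The
\emph{Shannon capacity} $C\ge 0$ is the supremum of the achievable $R$.
\end{definition}

\begin{definition}
The \emph{guessing probability} of $(M,K,L,T)$ is
\[
p=\frac{\sum_{i=T}^{\min\{K,L\}}\binom{K}{i}\binom{M-K}{L-i}}
{\binom{M}{L}}>0 .
\]
\end{definition}

\begin{remark}\label{rem:sym}
Every $K$-set matches a fraction $p$ of the $L$-sets, as one sees by
counting them according to the size $i$ of the intersection. Hence a
fraction $p$ of all pairs match. By symmetry all $L$-sets have equally many
matches, so every $L$-set also matches a fraction $p$ of the $K$-sets. For
a classical code, $p=1/N$.
\end{remark}

\section{Sufficient and Necessary Conditions for Feasibility}
\label{sec:main}

We first describe the conversion. Theorems~\ref{thm:suf} and \ref{thm:nec}
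apply it in opposite directions.

\begin{lemma}[Conversion of codes]\label{lem:conv}
Let $(M,K,L,T)$ and $(M',K',L',T')$ have guessing probabilities $p$ and
$p'$. If a channel has an $(M,K,L,T,n)$ code $(f,g)$ with average error
probability $\lambda$, then it has an $(M',K',L',T',n)$ code with average
error probability at most $\lambda+p/p'$.
\end{lemma}

\begin{IEEEproof}
Matching refers to the threshold $T$ in $[M]$ and to the threshold $T'$ in
$[M']$.

\emph{Codebook Generation:} Draw a table with rows $(\cA_i,\cB_i)$,
$i=1,2,\ldots$, where $\cA_i$ is a uniform $K$-set in $[M]$, $\cB_i$ is a
uniform $L'$-set in $[M']$, and all entries are independent. Since
$p,p'>0$, almost surely the two searches below terminate for each of their
finitely many possible arguments.

\emph{Encoding:} Given a $K'$-set $\Lambda$, find the first row $I$ such
that $\cB_I$ matches $\Lambda$, and send $f(\cA_I)$.

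\emph{Decoding:} Find the first row $J$ such that $\cA_J$ matches $g(Y^n)$,
and output $\cB_J$.

\emph{Error Analysis:} The output matches $\Lambda$ whenever $J=I$. Fix
$\Lambda$ and condition on $I=i$. This event involves only the second
column, so $\cA_1,\cA_2,\ldots$ are still independent and uniform, and the
channel input is $f(\cA_i)$. There are two ways to have $J\ne i$.
\begin{itemize}
\item $\cA_i$ does not match $g(Y^n)$. This has probability $\lambda$.
\item Some $\cA_j$ with $j<i$ matches $g(Y^n)$. Each such $\cA_j$ is
independent of $Y^n$, so by Remark~\ref{rem:sym} this has probability at
most $(i-1)p$.
\end{itemize}
The index $I$ is geometric with mean $1/p'$. Therefore
\[
\Pr\{J\ne I\}\le\lambda+p\,E[I-1]\le\lambda+p/p' .
\]
The same bound holds after averaging over $\Lambda$, so some fixed table
has average error probability at most $\lambda+p/p'$.
\end{IEEEproof}

\begin{theorem}[Sufficient condition]\label{thm:suf}
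If
\[
\limsup\frac1n\log\frac1p<C,
\]
then a feasible family of $(M,K,L,T,n)$ codes exists.
\end{theorem}

\begin{IEEEproof}
Choose an achievable $R$ larger than the left side, and a feasible family
of classical codes with $N=\lceil e^{nR}\rceil$. Lemma~\ref{lem:conv}
converts these into $(M,K,L,T,n)$ codes with additional error at most
$1/(Np)$, which tends to zero.
\end{IEEEproof}

\begin{theorem}[Necessary condition]\label{thm:nec}
If a feasible family of $(M,K,L,T,n)$ codes exists, then
\begin{equation}\label{eq:sharp}
\liminf\frac1n\log\frac1p\le C .
\end{equation}
In particular,
\begin{equation}\label{eq:KE}
\liminf\frac1n\log
\frac{\binom{M}{K}/\binom{L}{T}}
{\sum_{i=T}^{K}\binom{K}{i}\binom{M-K}{K-i}}\le C,
\end{equation}
and, when $T=1$,
\begin{equation}\label{eq:KE1}
\liminf\frac1n\log\frac{M}{KL}\le C .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $R\ge0$ be smaller than the left side of \eqref{eq:sharp}, and put
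$N=\lceil e^{nR}\rceil$. Lemma~\ref{lem:conv} converts the given codes into
classical codes with $N$ messages and additional error at most $Np$, which
tends to zero. Thus every such $R$ is achievable, and \eqref{eq:sharp}
follows.

Let $s$ be the probability that a uniform $K$-set contains a fixed $T$-set
$\cS$. A $K$-set that matches a given $L$-set contains one of its
$T$-subsets, so
\begin{equation}\label{eq:union}
p\le\binom{L}{T}s .
\end{equation}
For $T=1$ we have $s=K/M$, which gives \eqref{eq:KE1}. For any $T$, fix a
$K$-set $\Lambda\supseteq\cS$. A $K$-set containing $\cS$ shares at least
$T$ elements with $\Lambda$, so
\[
s\le\sum_{i=T}^{K}\binom{K}{i}\binom{M-K}{K-i}\Big/\binom{M}{K},
\]
which gives \eqref{eq:KE}.
\end{IEEEproof}

\begin{remark}
When the limits exist, Theorem~\ref{thm:suf} is Theorem 1 of \cite{KE}, and
\eqref{eq:KE}--\eqref{eq:KE1} are Theorem 2 of \cite{KE}. Inequality
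\eqref{eq:sharp} shows in addition that the sufficient condition is tight
for every $T$: if $\lim\frac1n\log\frac1p$ exists and differs from $C$,
then a feasible family exists exactly when this limit is less than $C$.
\end{remark}

\section{Feasibility in Terms of Rate and Capacity}\label{sec:rate}

We now express the conditions through the rate introduced in \cite{KE}. As
in that paper, we assume in this section that both lists are exponentially
smaller than the message set: for some $\delta>0$ and all large $n$,
\begin{equation}\label{eq:small}
K,L\le Me^{-\delta n}.
\end{equation}

\begin{definition}
Put $x=MT/(KL)$. The \emph{rate} is $\cR=\lim\frac Tn\log x$. The
\emph{gap} is $\cG=0$ if $T=1$, and $\cG=\lim\frac Tn\log\frac KT$
otherwise. Each limit is assumed to exist wherever it is used.
\end{definition}

The only estimate needed is Proposition~\ref{prop:tail} in the Appendix.
With
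\[
D=T\max\{0,\log x\},\qquad
\theta=\frac{KL}{(K-T+1)(L-T+1)},
\]
it states that
\begin{equation}\label{eq:tail}
D-T\le\log\frac1p\le 1+D+\min\{T,D\}\log\theta .
\end{equation}
Note that $1\le\theta\le T^2$, because $T\le K,L$.

\begin{corollary}\label{cor:suf}
Assume \eqref{eq:small} and $0<C<\infty$. If $\cR<C$, then a feasible
family of $(M,K,L,T,n)$ codes exists.
\end{corollary}

\begin{IEEEproof}
We have $D/n\to\max\{0,\cR\}<C$. By Theorem~\ref{thm:suf} and
\eqref{eq:tail}, it suffices to show that $\min\{T,D\}\log\theta=o(n)$. For
those $n$ with $T\le\sqrt n$, this term is at most $\sqrt n\log n$. Along
the remaining $n$ we have $\log x\le D/T=O(\sqrt n)$, so $T/K=xL/M$ and
$T/L=xK/M$ tend to zero by \eqref{eq:small}. There $\theta\to1$, and
$D\log\theta=o(n)$.
\end{IEEEproof}

\begin{corollary}\label{cor:nec}
Assume \eqref{eq:small}. If a feasible family of $(M,K,L,T,n)$ codes
exists, then $\cR\le C+\cG$. If also $T=o(n)$, then $\cR\le C$.
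\end{corollary}

\begin{IEEEproof}
We may assume $C<\infty$. By \eqref{eq:sharp} and \eqref{eq:tail}, along
some subsequence of block lengths,
\begin{equation}\label{eq:sub}
T\log x\le nC+T+o(n).
\end{equation}
This proves the second claim, and with it the first claim for $T=1$. For
the rest, it suffices to show that $T\le T\log(K/T)+O(1)$ along the
subsequence. This is clear when $K\ge eT$. When $K<eT$, we have
$\log x>\log(M/L)-1\ge\delta n-1$, so \eqref{eq:sub} forces $T=O(1)$, while
$\log(K/T)\ge0$.
\end{IEEEproof}

\begin{remark}
These statements contain Corollaries 1 and 2 of \cite{KE}, and they remove
the gap whenever $T=o(n)$. It cannot be removed for all $T$. Take $T=n$,
$K=L=n2^n$ and $M=2n4^n$, so that $x=2$, $\theta\to1$ and $\cR=\log2$.
Inequality \eqref{eq:fine} in the Appendix gives
$\limsup\frac1n\log\frac1p\le\frac12\log3$. By Theorem~\ref{thm:suf}, these
parameters are feasible over any channel with $\frac12\log3<C<\cR$.
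\end{remark}

\section{Conclusions}

Over any channel and at any block length, a code for one list problem can
be converted into a code for another with additional average error at most
$p/p'$. Since classical coding is a list problem, this single statement
yields both the sufficient and the necessary condition of Ko\c{c}ak and
Erkip. It also shows that the limit of $\frac1n\log\frac1p$, when it exists
and differs from $C$, decides feasibility for every overlap threshold.

\appendix

Here we prove the estimate used in Section~\ref{sec:rate}. The upper bound
adapts a standard convexity argument for the fact that a random variable
with a log-concave density exceeds its mean with probability at least
$1/e$. That fact goes back to Gr\"unbaum \cite{G}; see \cite{AAMM} for a
discrete counterpart.

\begin{proposition}\label{prop:tail}
The inequalities \eqref{eq:tail} hold whenever $K,L\le M$ and
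$1\le T\le\min\{K,L\}$.
\end{proposition}

\begin{IEEEproof}
In \eqref{eq:union} we have $\binom LT\le(eL/T)^T$ and
$s=\prod_{i=0}^{T-1}\frac{K-i}{M-i}\le(K/M)^T$. Hence $p\le(e/x)^T$, which
together with $p\le1$ gives the left inequality.

For the right inequality, let $Z$ be the size of the intersection of a
fixed $K$-set with a uniform $L$-set. Its mean is $KL/M=T/x$, and its
values are the integers from $a=\max\{0,K+L-M\}$ to $b=\min\{K,L\}$. If
$T\le a$ then $p=1$, so assume $a<T\le b$. For $a\le j\le b$ put
\[
v_j=\Pr\{Z=j\},\quad F_j=\Pr\{Z\ge j\},\quad h(j)=\log\frac1{F_j},
\]
so that $h(T)=\log(1/p)$. For $a<j\le b$ the ratios
\[
r_j=\frac{v_j}{v_{j-1}}=\frac{(K-j+1)(L-j+1)}{j(M-K-L+j)}
\]
decrease in $j$. So does
$F_j/v_{j-1}=r_j+r_jr_{j+1}+\cdots+r_j\cdots r_b$. Consequently the
increments
\[
d_j=h(j)-h(j-1)=\log(1+v_{j-1}/F_j)
\]
are positive and increasing, and therefore
\[
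h(T)\le h(Z)+(T-Z)\,d_T
\]
for every value of $Z$. With $F_{b+1}=0$ we also have
\[
E[h(Z)]=\sum_{j=a}^{b}(F_j-F_{j+1})\log\frac1{F_j}
\le\int_0^1\log\frac1u\,du=1 .
\]
Taking expectations gives $\log(1/p)\le1+T(1-1/x)\,d_T$. This settles the
case $x\le1$.

Now let $x>1$. Since $v_{T-1}/F_T\le1/r_T\le\theta x$, we obtain
\begin{equation}\label{eq:fine}
\log\frac1p\le1+T\Big(1-\frac1x\Big)\log(1+\theta x).
\end{equation}
Here $\log(1+\theta x)\le\log(1+x)+\log\theta$. The function $\log(1+u)/u$
is decreasing, and comparing $u=x$ with $u=x-1$ shows that
$T(1-1/x)\log(1+x)\le D$. Finally, $1-1/x\le\min\{1,\log x\}$ gives
$T(1-1/x)\le\min\{T,D\}$. Substituting these bounds in \eqref{eq:fine}
proves the right inequality.
\end{IEEEproof}

\begin{thebibliography}{9}

\bibitem{KE}
M. A. Ko\c{c}ak and E. Erkip, ``Communicating lists over a noisy channel,''
arXiv:1410.3013, 2014.

\bibitem{KV}
V. Kostina and S. Verd\'u, ``Lossy joint source-channel coding in the
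finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 59,
no. 5, 2013; arXiv:1209.1317.

\bibitem{VH}
S. Verd\'u and T. S. Han, ``A general formula for channel capacity,''
\emph{IEEE Trans. Inf. Theory}, vol. 40, no. 4, pp. 1147--1157, 1994.

\bibitem{SB}
A. Somekh-Baruch, ``Ratio list decoding,'' arXiv:1810.08161, 2018.

\bibitem{ASM}
M. Agarwal, A. Sahai, and S. Mitter, ``Coding into a source: a direct
inverse rate-distortion theorem,'' arXiv:cs/0610142, 2006.

\bibitem{AM}
M. Agarwal and S. Mitter, ``A randomized covering-packing duality between
source-coding and channel-coding,'' arXiv:1505.06130, 2015.

\bibitem{LA}
C. T. Li and V. Anantharam, ``A unified framework for one-shot
achievability via the Poisson matching lemma,'' arXiv:1812.03616, 2018.

\bibitem{G}
B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by
hyperplanes,'' \emph{Pacific J. Math.}, vol. 10, pp. 1257--1261, 1960.

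\bibitem{AAMM}
A. Alqasem, H. Aravinda, A. Marsiglietti, and J. Melbourne, ``On a
conjecture of Feige for discrete log-concave distributions,''
arXiv:2208.12702, 2022.

\end{thebibliography}
\end{document}
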